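# Exact Breakdown of the Kemeny Consensus: Formula, Optimal Bounds and Computational Issues

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus ranking can be trusted only if a small corruption of the data cannot move it far. The breakdown function measures the corruption needed to move it by a given amount. For the Kemeny consensus, Goibert, Calauzènes, Irurozki and Clémençon (2023) proved a lower bound $\varepsilon^-$ on this function, and an upper bound $\varepsilon^+$ that requires the consensus itself to carry enough probability mass. In this paper, we determine the breakdown function exactly, for every distribution. We deduce that it always lies between $\varepsilon^-$ and $2\varepsilon^-/(1+\varepsilon^-)$, and that neither end can be improved. By comparison, $\varepsilon^+$ can be too large by a factor of order $n^2$ on $n$ items, even when its hypothesis holds. Our upper bound is asymptotically exact, in the Lévy metric, for all Plackett–Luce, Thurstone and Mallows models. Finally, we show that the whole breakdown function of a given consensus can be approximated in this metric from numbers of items and of rankings that do not depend on $n$.

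## 1. Introduction

Systems that aggregate preferences collect their input from many sources, some of which may be faulty or hostile. *Robust Statistics* (Huber, 1964) asks how much of the data must be altered before a summary becomes misleading. For rankings, the reference summary is the median of Kemeny (1959). It is NP-hard to compute even for three voters (Peters, 2026; Madarasi, 2026), and it has no explicit expression from which its robustness could be read.

The closest work to ours is Goibert et al. (2023), who introduced the *breakdown function* of ranking medians, bounded it, and left its scalable approximation open. Related notions have been studied for Borda-type estimators (Goibert et al., 2022) and for score-based rules in decentralized networks (Le Caillec et al., 2026). In social choice theory, the emphasis is on the complexity of attacks (Fitzsimmons & Hemaspaandra, 2021; Jain & Thakur, 2026). In particular, Fitzsimmons & Hemaspaandra (2021, Observation 6) note that manipulating or bribed voters may as well all report the consensus they want to impose. We start from that observation and determine which part of the data should be replaced, and at what cost.

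Section 2 recalls the framework and the known bounds. Section 3 contains the exact formula and its consequences, and Section 4 deals with computation. Complete proofs are given in the appendix.

## 2. Framework and Problem Statement

A ranking of $n\ge2$ items is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. We write $\bar\sigma$ for its reverse, $\mathbf 1_\sigma$ for the point mass at $\sigma$, and $N=\binom n2$.

### 2.1. Ranking Medians

The normalized Kendall tau distance $d(\sigma,\nu)$ is the fraction of the $N$ pairs of items on which $\sigma$ and $\nu$ disagree. For a distribution $p$ on $\mathfrak S_n$, let $L_p(\sigma)=\mathbb E_{\Sigma\sim p}\,d(\Sigma,\sigma)$. The minimizers of $L_p$ form the set $\mathrm{Med}(p)$ of *Kemeny medians*. We fix $\sigma^\star\in\mathrm{Med}(p)$.

### 2.2. Breakdown Function and Known Bounds

**Definition 2.1 (Breakdown function).** For an amplitude $\delta\in(0,1]$,
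$$\varepsilon^\star(\delta)=\min\{\|p-q\|_1:\ \exists\sigma\in\mathrm{Med}(q),\ d(\sigma,\sigma^\star)\ge\delta\},$$
where $q$ ranges over the distributions on $\mathfrak S_n$.

We measure total variation by $\|p-q\|_1$, which is the normalization used in the proofs of Goibert et al. (2023). The fraction of the data that is replaced is $\varepsilon^\star/2$. Breaking ties between the medians of $q$ would not change the infimum, because any $\sigma\in\mathrm{Med}(q)$ is the only median of $(1-u)q+u\mathbf 1_\sigma$ for $u\in(0,1]$.

Define
$$\theta_p(\sigma)=\max_{\nu\ne\sigma}\frac{L_p(\sigma)-L_p(\nu)}{d(\sigma,\nu)},\qquad \varepsilon^-(\delta)=\min_{d(\sigma,\sigma^\star)\ge\delta}\theta_p(\sigma),$$
$$\varepsilon^+(\delta)=\min_{d(\sigma,\sigma^\star)\ge\delta}\ \max_{d(\nu,\sigma^\star)<\delta}\ \frac{L_p(\sigma)-L_p(\nu)}{d(\sigma,\sigma^\star)-d(\nu,\sigma^\star)}.$$
Goibert et al. (2023, Section 3.1) prove that $\varepsilon^\star(\delta)\ge\varepsilon^-(\delta)$, and that
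$$\varepsilon^+(\delta)\le2p(\sigma^\star)\quad\Longrightarrow\quad\varepsilon^\star(\delta)\le\varepsilon^+(\delta).\tag{1}$$

### 2.3. Challenges and Contributions

The hypothesis in (1) is restrictive. The mass $p(\sigma^\star)$ may vanish for an empirical distribution, and it is exponentially small in $n$ for a Plackett–Luce model with bounded weight ratios. Moreover, these results do not say how far apart the two bounds can be.

**Contribution 1.** We give an exact formula for $\varepsilon^\star$ (Theorem 3.1) and explicit upper bounds that need no hypothesis and contain (1) as a special case (Theorem 3.2). We prove that they are optimal (Theorem 3.3), and asymptotically exact in the standard models (Theorem 3.4).

All these expressions involve an optimization over $\mathfrak S_n$, which is out of reach for large $n$.

**Contribution 2.** We prove that the breakdown function is approximately preserved when one keeps a bounded number of random items and random rankings (Theorem 4.2).

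## 3. Robustness – Exact Breakdown Function of the Kemeny Consensus

### 3.1. An Exact Formula

For $\nu\neq\sigma$, set
$$\phi_{\sigma,\nu}(\pi)=\frac12+\frac{d(\pi,\sigma)-d(\pi,\nu)}{2\,d(\sigma,\nu)}\in[0,1].$$
Among the pairs on which $\sigma$ and $\nu$ disagree, this is the fraction on which $\pi$ sides with $\nu$. Let $c_p(\sigma)=\min\{\|p-q\|_1:\sigma\in\mathrm{Med}(q)\}$ be the cost of imposing $\sigma$.

**Theorem 3.1.** *For every distribution $p$ and every $\delta\in(0,1]$,*
$$\varepsilon^\star(\delta)=\min_{d(\sigma,\sigma^\star)\ge\delta}\ \max_{y\ge0}\Big\{2\,\mathbb E_p\min\Big(1,\sum_{\nu\ne\sigma}y_\nu\phi_{\sigma,\nu}(\Sigma)\Big)-\sum_{\nu\ne\sigma}y_\nu\Big\}.\tag{2}$$
*For every $\sigma$, the inner maximum equals*
$$c_p(\sigma)=2\min\big\{1-\mathbb E_ph\ :\ h:\mathfrak S_n\to[0,1],\ \ \mathbb E_p[h\,\phi_{\sigma,\nu}]\le\tfrac12\ \ \forall\nu\ne\sigma\big\}.\tag{3}$$
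*If $\sigma$ is optimal in (2) and $h$ in (3), then $q=hp+(1-\mathbb E_ph)\mathbf 1_\sigma$ is an optimal attack.*

*Sketch of proof.* An attack keeps a part $hp$ of the data, and the remaining mass is best placed on the target $\sigma$. This gives the packing program (3), whose dual appears in (2). See Appendix A.1.

Restricting $y$ to the coordinate unit vectors in (2) gives exactly $\varepsilon^-$.

### 3.2. Optimal Bounds

For $x,a\ge0$, define
$$\Psi(x,a)=\begin{cases}x&\text{if }x\le2a,\\[2pt] \dfrac{2(x-a)}{1+x-2a}&\text{if }x\ge 2a.\end{cases}$$

**Theorem 3.2.** *For every distribution $p$ and every $\delta\in(0,1]$,*
$$\varepsilon^-(\delta)\ \le\ \varepsilon^\star(\delta)\ \le\ \min\Big\{\frac{2\varepsilon^-(\delta)}{1+\varepsilon^-(\delta)},\ \Psi\big(\varepsilon^+(\delta),p(\sigma^\star)\big)\Big\}.$$

*Sketch of proof.* The first upper bound comes from a constant $h$ in (3). The second takes mass from $\sigma^\star$ while some is left, and then proportionally from all rankings. See Appendix A.2.

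The first branch of $\Psi$ is statement (1). Theorem 3.1 and the two bounds in terms of $\varepsilon^-$ use only the triangle inequality. They therefore hold for the median associated with any metric, such as Spearman's footrule, and with any metric measuring the amplitude.

**Theorem 3.3.** *Let $x\in(0,1)$.*

*(i) For every $n$, there is a distribution with $\varepsilon^-(\delta)=\varepsilon^\star(\delta)=\varepsilon^+(\delta)=x$ for all $\delta$.*

*(ii) For every $a\in[0,x/2]$, there are distributions $p_n$ on $\mathfrak S_n$, with the same pairwise marginals as in (i) and with $p_n(\sigma^\star)\to a$, such that for all $\delta$,*
$$\varepsilon^-(\delta)=\varepsilon^+(\delta)=x\qquad\text{and}\qquad\varepsilon^\star(\delta)\ge\Psi(x,a)-\frac2{\sqrt{\delta n}}.$$

*(iii) One always has $\varepsilon^+\le N\varepsilon^\star$. For every multiple $n$ of $6$, there are $p$ and $\delta$ satisfying the hypothesis of (1) with $\varepsilon^+(\delta)\ge\frac{n^2}{36}\,\varepsilon^\star(\delta)>0$.*

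*Proof.* See Appendix B.2.

Since $\Psi(x,0)=2x/(1+x)$, parts (i) and (ii) show that $[x,\,2x/(1+x)]$ is the smallest closed interval guaranteed to contain $\varepsilon^\star(\delta)$, for all $n$, when $\varepsilon^-(\delta)=x$. Part (ii) also shows that the second branch of $\Psi$ is asymptotically attained. As $\Psi(x,a)>x$ when $2a<x<1$, the conclusion of (1) is false without its hypothesis.

### 3.3. Standard Ranking Models

We call $p$ an *independent-score model* if $\Sigma$ is obtained by sorting $n$ independent random scores, with ties broken by index. Plackett–Luce and Thurstone models are of this type. A *Mallows model* has $p(\pi)\propto e^{-\beta d(\pi,\pi_0)}$. For any $p$, let
$$\kappa_p(\gamma)=\max_{d(\sigma,\nu)\ge\gamma}\sqrt{\mathrm{Var}_p\,\phi_{\sigma,\nu}}.$$

**Theorem 3.4.** *For every distribution $p$ and all $0<\gamma<\delta\le1$,*
$$\frac{2\varepsilon^-(\delta-\gamma)}{1+\varepsilon^-(\delta-\gamma)}-2\kappa_p(\gamma)\ \le\ \varepsilon^\star(\delta)\ \le\ \frac{2\varepsilon^-(\delta)}{1+\varepsilon^-(\delta)}.$$
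*Moreover, $\kappa_p(\gamma)\le1/\sqrt{\gamma n}$ for every independent-score model, and $\kappa_p(\gamma)\le2/(\gamma\sqrt n)$ for every Mallows model.*

*Sketch of proof.* When $\phi_{\sigma,\nu}$ is nearly constant, it hardly matters which data are removed. This covers all $\nu$ far from $\sigma$. The other $\nu$ are handled by moving the target by less than $\gamma$. See Appendix B.1.

The error terms do not depend on the parameters of the models. For large $n$, these models thus sit at the upper end of the interval, up to a vanishing shift in $\delta$.

## 4. The Breakdown Function at Scale – Estimation by Subsampling

Breakdown functions are step functions, so we allow an error on both axes. We extend them by $0$ to $\delta\le0$.

**Definition 4.1 (Lévy distance).** For nondecreasing $f,g:(-\infty,1]\to[0,1]$, let $\Lambda(f,g)$ be the infimum of all $\eta>0$ such that $f(\delta-\eta)\le g(\delta)+\eta$ and $g(\delta-\eta)\le f(\delta)+\eta$ for every $\delta\le1$.

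For example, Theorem 3.4 bounds $\Lambda\big(\varepsilon^\star,2\varepsilon^-/(1+\varepsilon^-)\big)$ by $2n^{-1/3}$ for independent-score models and by $2n^{-1/4}$ for Mallows models.

The restriction of a median to a subset of the items need not be a median. For an arbitrary reference ranking $\rho$, we therefore set
$$B_{p,\rho}(\delta)=\min\{c_p(\sigma):d(\sigma,\rho)\ge\delta\},$$
so that $\varepsilon^\star=B_{p,\sigma^\star}$. The consensus $\rho$ under study is an input of the following procedure.

**Algorithm 1 (Subsampled breakdown function).**

1. Draw a uniform subset $S$ of $s$ items and, independently, $m$ i.i.d. rankings from $p$.
2. Let $\hat p$ be the empirical distribution of their restrictions to $S$, and $\rho_S$ the restriction of $\rho$.
3. Solve (3) for $\hat p$ and each ranking of $S$, and return $\hat B=B_{\hat p,\rho_S}$.

**Theorem 4.2.** *There is a universal constant $C$ such that, for all $n\ge s\ge2$, $m\ge1$, $p$ and $\rho$,*
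$$\mathbb E\,\Lambda(\hat B,B_{p,\rho})\le C\Big(s^{-1/12}+\sqrt{\frac{\log s}{m}}\Big).$$
*The first term can be dropped if $s=n$.*

*Sketch of proof.* We transfer an attack between $[n]$ and $S$, in either direction. Its target is transferred in such a way that every competitor of the new target can be transferred back. See Appendix C.

Accuracy $\eta$ is thus reached, with probability at least $2/3$, from $O(\eta^{-12})$ items and $O(\eta^{-2}\log(2/\eta))$ rankings. Step 3 solves $s!$ linear programs with at most $m$ variables each, in a time $2^{\mathrm{poly}(1/\eta)}$ that does not depend on $n$.

The error on $\delta$ cannot be avoided. Moving half of a point mass to a neighbouring ranking changes $\varepsilon^\star(1/N)$ from $1$ to $0$, and this is invisible unless $S$ contains the two swapped items. A running time polynomial in $1/\eta$ is also unlikely.

**Proposition 4.3.** *Deciding whether $\varepsilon^\star(1)\le2/3$ is coNP-hard for empirical distributions, even when $\sigma^\star$ is given and $p(\sigma^\star)\ge2/3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm approximates $\varepsilon^\star$ within Lévy distance $\eta$, with probability $2/3$, in time polynomial in the input size and $1/\eta$.*

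*Proof.* See Appendix D.

## 5. Conclusion

We obtained the breakdown function of the Kemeny consensus for every distribution, together with optimal bounds and an approximation scheme whose cost does not grow with the number of items. This scheme is a theoretical guarantee rather than a practical tool, and we do not claim that the exponent $1/12$ is optimal. Improving it, and finding an analogue of (2) for statistics with values in bucket rankings, remain open.

## A. Proofs: Exact Formula and Bounds

### A.1. Exact formula (Theorem 3.1)

The triangle inequality gives $0\le\phi_{\sigma,\nu}\le1$, and $\phi_{\sigma,\nu}(\sigma)=0$. For any distribution $q$,
$$2\,\mathbb E_q\phi_{\sigma,\nu}-1=\frac{L_q(\sigma)-L_q(\nu)}{d(\sigma,\nu)}.\tag{4}$$
Hence $\sigma\in\mathrm{Med}(q)$ if and only if $\mathbb E_q\phi_{\sigma,\nu}\le1/2$ for all $\nu\ne\sigma$.

Suppose that $\sigma\in\mathrm{Med}(q)$, and write $\min(p,q)=hp$ with $0\le h\le1$. Then $\mathbb E_p[h\phi_{\sigma,\nu}]\le\mathbb E_q\phi_{\sigma,\nu}\le1/2$, and $\|p-q\|_1=2(1-\mathbb E_ph)$.

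Conversely, let $h$ be feasible in (3) and let $q=hp+(1-\mathbb E_ph)\mathbf 1_\sigma$. Then $\mathbb E_q\phi_{\sigma,\nu}=\mathbb E_p[h\phi_{\sigma,\nu}]\le1/2$, so $\sigma\in\mathrm{Med}(q)$. Also $\|p-q\|_1\le2(1-\mathbb E_ph)$. This proves (3) and the form of the optimal attack.

The program (3) is bounded, and $h\equiv1/2$ is feasible. In particular $c_p\le1$. Write $Y=\sum_\nu y_\nu\phi_{\sigma,\nu}$. By linear programming duality, the largest feasible value of $\mathbb E_ph$ is
$$\min_{y\ge0}\ \max_{0\le h\le1}\Big\{\mathbb E_p[h(1-Y)]+\tfrac12\sum_\nu y_\nu\Big\}=\min_{y\ge0}\Big\{\mathbb E_p(1-Y)_++\tfrac12\sum_\nu y_\nu\Big\}.$$
Since $1-(1-Y)_+=\min(1,Y)$, the inner maximum in (2) is $c_p(\sigma)$. Minimizing over $\sigma$ gives (2). ∎

### A.2. Bounds (Theorem 3.2)

Taking for $y$ a coordinate unit vector and using (4) gives $c_p(\sigma)\ge\theta_p(\sigma)$, which is the lower bound.

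If $x\geq 0$ and $\theta_p(\sigma)\le x$, then $\mathbb E_p\phi_{\sigma,\nu}\le(1+x)/2$ for all $\nu\neq\sigma$, so $h\equiv1/(1+x)$ is feasible. Thus, for $x\ge0$,
$$\theta_p(\sigma)\le x\quad\Longrightarrow\quad c_p(\sigma)\le\frac{2x}{1+x}.\tag{5}$$
The choice $\nu=\sigma^\star$ shows that $\varepsilon^-(\delta)\ge0$ and $\varepsilon^+(\delta)\ge0$. The first upper bound is (5) with $x=\varepsilon^-(\delta)$.

For the second, let $x=\varepsilon^+(\delta)$, $b=\min(p(\sigma^\star),x/2)$ and
$$q=\frac{p-b\,\mathbf 1_{\sigma^\star}+(x-b)\,\mathbf 1_{\bar\sigma^\star}}{1+x-2b}.$$
This is a probability distribution. Because $d(\cdot,\bar\sigma^\star)=1-d(\cdot,\sigma^\star)$, its medians are the minimizers of $F=L_p-x\,d(\cdot,\sigma^\star)$.

If $\sigma$ attains the minimum defining $\varepsilon^+(\delta)$, then $F(\sigma)\le F(\nu)$ whenever $d(\nu,\sigma^\star)<\delta$. So some median of $q$ is at distance at least $\delta$ from $\sigma^\star$. Finally, $1+x-2b\ge1$ implies
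$$\|p-q\|_1=2\sum_\pi\big(q(\pi)-p(\pi)\big)_+\le\frac{2(x-b)}{1+x-2b}=\Psi(x,p(\sigma^\star)).\qquad∎$$

### A.3. Moving the target

The next lemma is a finite version of the variational principle of Ekeland (1974).

**Lemma A.1.** *Let $x\ge0$ and $\gamma>0$. Suppose that $L_q(\sigma)-L_q(\nu)\le x\,d(\sigma,\nu)$ for all $\nu$ with $d(\sigma,\nu)\ge\gamma$. Then some $\sigma'$ satisfies $d(\sigma,\sigma')<\gamma$ and $\theta_q(\sigma')\le x$.*

*Proof.* Let $F=L_q+x\,d(\sigma,\cdot)$. We have $F(\nu)\ge F(\sigma)$ when $d(\sigma,\nu)\ge\gamma$, so $F$ has a global minimizer $\sigma'$ with $d(\sigma,\sigma')<\gamma$. For every $\nu$,
$$L_q(\sigma')-L_q(\nu)\le x\big(d(\sigma,\nu)-d(\sigma,\sigma')\big)\le x\,d(\sigma',\nu).\qquad∎$$

## B. Proofs: Standard Models and Optimality

### B.1. Standard models (Theorem 3.4)

**General inequality.** The upper bound is part of Theorem 3.2. For the lower bound, let $(\sigma,h)$ be optimal at amplitude $\delta$. Put $t=1-\mathbb E_ph=\varepsilon^\star(\delta)/2\le1/2$ and $\kappa=\kappa_p(\gamma)$.

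Since $\mathrm{Var}_p\,h\le1/4$, the Cauchy–Schwarz inequality gives, when $d(\sigma,\nu)\ge\gamma$,
$$(1-t)\,\mathbb E_p\phi_{\sigma,\nu}\le\mathbb E_p[h\phi_{\sigma,\nu}]+\frac\kappa2\le\frac{1+\kappa}2.$$
By (4), Lemma A.1 applies to $p$ with $x=(t+\kappa)/(1-t)$. The resulting $\sigma'$ has $d(\sigma',\sigma^\star)\ge\delta-\gamma$, so $\varepsilon^-(\delta-\gamma)\le x$. The claim follows from
$$\frac{2x}{1+x}=\frac{2(t+\kappa)}{1+\kappa}\le\varepsilon^\star(\delta)+2\kappa.$$

**Independent scores.** The variable $\phi_{\sigma,\nu}(\Sigma)$ is an average of $k=Nd(\sigma,\nu)\ge\gamma N$ indicators, each determined by the scores of one pair of items. Indicators of disjoint pairs are independent, and a pair meets $2n-3$ pairs, itself included. The variance is therefore at most $(2n-3)/(4k)\le1/(\gamma n)$.

**Mallows models.** A Mallows ranking can be generated by inserting the items one at a time in the order $\pi_0$, the $i$-th at a random position in $[i]$, these positions being independent (Doignon et al., 2004).

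Change the $i$-th position only. The final ranks of the later items are unchanged, so the first $i$ items occupy the same set of ranks. Within this set, the $i$-th item moves and the items it passes shift by one slot. The sum of the absolute changes of rank is thus at most $2(n-1)$. The number of pairs that change order is at most this sum (Diaconis & Graham, 1977). Hence $\phi_{\sigma,\nu}$ changes by at most $2(n-1)/(\gamma N)=4/(\gamma n)$.

A function of $n$ independent variables with differences bounded by $c$ has variance at most $nc^2/4$ (Boucheron et al., 2013, Corollary 3.2). Here this is $4/(\gamma^2n)$. ∎

### B.2. Optimality (Theorem 3.3)

For $i<j$, call $2\,\mathbb P(\Sigma(i)<\Sigma(j))-1$ the *margin* of the pair. Then $N(L_p(\sigma)-L_p(\mathrm{id}))$ is the sum of the margins of the pairs inverted by $\sigma$.

If all margins equal $x$, then $L_p=L_p(\mathrm{id})+x\,d(\cdot,\mathrm{id})$. In that case $\sigma^\star=\mathrm{id}$ and $\varepsilon^+\equiv x$. Also $\varepsilon^-\equiv x$, since the ratio defining $\theta_p(\sigma)$ is at most $x$, with equality at $\nu=\mathrm{id}$.

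**(i)** Take $p=\frac{1+x}2\mathbf 1_{\mathrm{id}}+\frac{1-x}2\mathbf 1_{\overline{\mathrm{id}}}$. All margins equal $x$, and $x\le2p(\mathrm{id})$. Theorem 3.2 gives $\varepsilon^\star\equiv x$.

**(ii)** Let $w=(x-a)/(1-a)\in(0,1)$. Choose a law on a finite set of reals under which two independent draws coincide with probability $w$. It exists by interpolation between a point mass and a uniform law on a large set. Let $u_n$ be the independent-score model with i.i.d. scores from this law. Ties being broken by index, all its margins equal $w$. Considering disjoint pairs gives $u_n(\mathrm{id})\le(\frac{1+w}2)^{\lfloor n/2\rfloor}$.

Set $p_n=a\mathbf 1_{\mathrm{id}}+(1-a)u_n$. Its margins equal $x$, and $p_n(\mathrm{id})\to a$.

Fix $\sigma$ with $d(\sigma,\mathrm{id})\ge\delta$. Let $\phi=\phi_{\sigma,\mathrm{id}}$ and $y=2/(1+w)\in[1,2]$. Then $\mathbb E_{u_n}[y\phi]=1$, and the variance bound of Appendix B.1 gives
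$$\mathbb E_{u_n}\min(1,y\phi)=1-\tfrac12\mathbb E_{u_n}|y\phi-1|\ge1-\frac1{\sqrt{\delta n}}.$$
Since $\phi(\mathrm{id})=1$, the same lower bound holds under $p_n$. Putting weight $y$ on $\nu=\mathrm{id}$ in (2) yields
$$c_{p_n}(\sigma)\ge2-y-\frac2{\sqrt{\delta n}},\qquad\text{where}\quad 2-y=\frac{2w}{1+w}=\Psi(x,a).$$

**(iii)** Let $\sigma$ attain $\varepsilon^-(\delta)$. For this $\sigma$, every ratio in the definition of $\varepsilon^+(\delta)$ has numerator at most $\varepsilon^-(\delta)$ and denominator at least $1/N$. Hence $\varepsilon^+\le N\varepsilon^-\le N\varepsilon^\star$.

Now let $n=6b$. Split $\mathrm{id}$ into consecutive blocks $A,B,C,D$ of sizes $b$, $2b+1$, $2b-1$, $b$. Keeping the order within blocks, let $\sigma_1=BADC$ and $\sigma_2=ACBD$. They have $k=4b^2$ and $k-1$ inversions respectively. Take $\delta=k/N$, $\xi=1/(4N^2)$ and
$$p=\big(\tfrac14+\tfrac{3\xi}2\big)\mathbf 1_{\mathrm{id}}+\big(\tfrac14-\xi\big)\mathbf 1_{\sigma_1}+\big(\tfrac14-\tfrac\xi2\big)\mathbf 1_{\sigma_2}+\tfrac14\mathbf 1_{\overline{\mathrm{id}}}.$$
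The margins are $2\xi$ on $A\times B$ and $C\times D$, and $\xi$ on $B\times C$. All other pairs have margin $1/2$, and we call them *heavy*. The unique median is $\mathrm{id}$, so $\varepsilon^\star(\delta)\ge\varepsilon^-(\delta)>0$.

We claim that $\sigma_1$ is the only ranking with at least $k$ inversions, none of them heavy. Take a ranking with no heavy inversion. Let $u$ be the number of items of $B$ that precede some item of $A$; they precede all of $C$. Let $v$ be the number of items of $C$ that follow some item of $D$; they follow all of $B$. The number of inversions is at most
$$bu+bv+(2b+1-u)(2b-1-v).$$
This function is affine in each variable. At the corners of $[0,2b+1]\times[0,2b-1]$, it takes the values $k-1$, $b(2b+1)$, $b(2b-1)$ and $k$, of which the first three are below $k$. Reaching $k$ thus requires $(u,v)=(2b+1,2b-1)$, with exactly the pairs of $A\times B$ and $C\times D$ inverted. This proves the claim.

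Consider now the inner maximum in the definition of $\varepsilon^+(\delta)$.

- For $\sigma\ne\sigma_1$, it is at least $1/(2N)\ge\xi k$, by the claim and the choice $\nu=\mathrm{id}$.
- For $\sigma=\sigma_1$, it is at most $2\xi k$, and the choice $\nu=\sigma_2$ shows that it is at least $2\xi k-\xi(k-1)$.

Therefore $\xi k\le\varepsilon^+(\delta)\le2\xi k\le2p(\mathrm{id})$. On the other hand, every pair inverted by $\sigma_1$ has margin $2\xi$, so $\theta_p(\sigma_1)\le2\xi$. By (5), $\varepsilon^\star(\delta)\le4\xi$. The ratio $\varepsilon^+(\delta)/\varepsilon^\star(\delta)$ is at least $k/4=n^2/36$. ∎

## C. Proof: Subsampling (Theorem 4.2)

Estimating a dense optimization problem on a random subset is a classical idea (Alon et al., 2003). So is lifting a certificate from a sample, in nondeterministic property testing (Lovász & Vesztergombi, 2012; Karpinski & Markó, 2014). The minimax steps below are in the spirit of the randomization criterion of Le Cam (1964). No result from these works is needed.

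### C.1. Notation

For a class $\mathcal G$ of real functions on a finite set, let $R(\mathcal G)$ be the least $R$ such that
$$\mathbb E\sup_{g\in\mathcal G}\sum_{l=1}^k\zeta_l\,g(\omega_l)\le R\sqrt k$$
for all $k$ and all points $\omega_1,\dots,\omega_k$, where the $\zeta_l$ are independent uniform signs. Write $\mathrm{aco}\,\mathcal G$ for the convex hull of $\mathcal G\cup-\mathcal G$. We use the following standard facts (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

- **(R1)** Taking the convex hull does not change $R$. If $0\in\mathcal G$, then $R(\mathrm{aco}\,\mathcal G)\le2R(\mathcal G)$. A class of $M$ functions bounded by $1$ has $R\le\sqrt{2\log M}$.
- **(R2)** Composition with a 1-Lipschitz function does not increase $R$. Since $\max(f,g)=(f+g+|f-g|)/2$, the maxima of $\ell$ elements of $\mathcal G$ form a class with $R\le\ell R(\mathcal G)$.
- **(R3)** If $\hat\mu$ is the empirical measure of $k$ i.i.d. draws from $\mu$, then $\mathbb E\sup_{g\in\mathcal G}(\mathbb E_{\hat\mu}g-\mathbb E_\mu g)\le2R(\mathcal G)/\sqrt k$.

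When $\mu$ is uniform, (R3) also holds for a uniform $k$-subset $S$. Indeed, an i.i.d. sample can be generated by drawing its pattern of coincidences independently of $S$, then filling it with distinct random elements of $S$. Given $S$, the mean of its empirical measure is uniform on $S$, and Jensen's inequality applies.

Fix $\ell=\lceil s^{1/6}\rceil\le s$. For a compact, convex, symmetric class $\mathcal G$ on $[n]$, let
$$\mathcal G^+=\mathrm{aco}\{\max(g_1,\dots,g_\ell):g_1,\dots,g_\ell\in\mathcal G\}.$$
This class is again compact, convex and symmetric, and $R(\mathcal G^+)\le2\ell R(\mathcal G)$.

For $V,W\subseteq[n]$ and labelings $\alpha:V\to A$ and $\alpha':W\to A$ with $A$ finite, define
$$D_{\mathcal G}(\alpha,\alpha')=\max_{(g_a)\in\mathcal G^A}\Big\{\frac1{|V|}\sum_{i\in V}g_{\alpha(i)}(i)-\frac1{|W|}\sum_{i\in W}g_{\alpha'(i)}(i)\Big\}.$$
It is symmetric in its two arguments.

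### C.2. Transferring rankings between sets of items

**Lemma C.1.** *Let $|W|\ge s$. For every $\beta:V\to[\ell]$, there is $\beta':W\to[\ell]$ such that*
$$D_{\mathcal G}\big((\alpha,\beta),(\alpha',\beta')\big)\le D_{\mathcal G^+}(\alpha,\alpha')+\ell R(\mathcal G)\sqrt{|A|/s}.$$

*Proof.* Let $z=(z_i)_{i\in W}$ range over families of probability vectors on $[\ell]$, and $g=(g_{a,b})$ over $\mathcal G^{A\times[\ell]}$. Consider the biaffine function
$$H(z,g)=\frac1{|V|}\sum_{i\in V}g_{\alpha(i),\beta(i)}(i)-\frac1{|W|}\sum_{i\in W}\sum_bz_{ib}\,g_{\alpha'(i),b}(i).$$
Given $g$, concentrate each $z_i$ on a label $b$ that maximizes $g_{\alpha'(i),b}(i)$. Since $\max_bg_{a,b}$ belongs to $\mathcal G^+$ and dominates each $g_{a,b}$, this gives $H(z,g)\le D_{\mathcal G^+}(\alpha,\alpha')$. By the minimax theorem, a single $z$ satisfies this inequality for all $g$.

Draw the labels $\beta'(i)\sim z_i$ independently, and let $W_a=\{i\in W:\alpha'(i)=a\}$. Replacing $z$ by $\beta'$ increases $\max_gH$ by at most
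$$\frac1{|W|}\sum_{a,b}\ \sup_{g\in\mathcal G}\sum_{i\in W_a}\big(z_{ib}-\mathbb 1\{\beta'(i)=b\}\big)g(i).$$
By Jensen's inequality, the expectation does not decrease if $z_{ib}$ is replaced by $\mathbb 1\{\beta''(i)=b\}$, where $\beta''$ is an independent copy of $\beta'$. For fixed $(a,b)$, the coefficients are then independent, symmetric and in $\{0,\pm1\}$. Conditioning on their support bounds the expected supremum by $R(\mathcal G)\sqrt{|W_a|}$.

Since $\sum_a\sqrt{|W_a|}\le\sqrt{|A||W|}$, the expected increase is at most $\ell R(\mathcal G)\sqrt{|A|/s}$. Some outcome of $\beta'$ achieves this bound. ∎

Write $d_V$ for the normalized Kendall distance between restrictions to $V$, and let $\tilde p=(p+\mathbf 1_\rho)/2$.

**Lemma C.2.** *There is a function $\Delta=\Delta(S)>0$, with $\mathbb E\Delta=O(s^{-1/6})$, having the following property. Let $(V,W)$ be $([n],S)$ or $(S,[n])$. For every ranking $\sigma$ of $V$, there is a ranking $\sigma'$ of $W$ such that, for every ranking $\nu'$ of $W$, some ranking $\nu$ of $V$ satisfies*
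$$\mathbb E_{\tilde p}|d_V(\Sigma,\sigma)-d_W(\Sigma,\sigma')|\le\Delta,\qquad\mathbb E_{\tilde p}|d_V(\Sigma,\nu)-d_W(\Sigma,\nu')|\le\Delta,$$
$$|d_V(\sigma,\nu)-d_W(\sigma',\nu')|\le\Delta.$$

*Proof.* **Test functions.** For $\pi\in\mathfrak S_n$, let $\mathcal F_\pi$ be the aco of the indicators of the initial and final segments of $\pi$, including $\emptyset$ and $[n]$. Once $k$ points are sorted by $\pi$, the supremum defining $R(\mathcal F_\pi)$ is at most the largest absolute partial sum of the signs, taken from either end. By Doob's $L^2$ inequality, its expectation is at most $\sqrt{8k}$.

The class
$$\mathcal F=\Big\{\sum_\pi\tilde p(\pi)f_\pi:\ f_\pi\in\mathcal F_\pi\Big\}$$
therefore has $R(\mathcal F)\le3$. It is compact, convex and symmetric, and contains the constants in $[-1,1]$. We get $R(\mathcal F^+)\le6\ell$ and $R(\mathcal F^{++})\le12\ell^2$. Set
$$Z=\max_{g\in\mathcal F^{++}}\Big\{\frac1s\sum_{i\in S}g(i)-\frac1n\sum_{i=1}^ng(i)\Big\},\qquad D=Z+\frac{9\ell^2}{\sqrt s},\qquad\Delta=\frac5\ell+4D.$$
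By (R3), $\mathbb EZ\le24\ell^2/\sqrt s$, so $\mathbb E\Delta=O(s^{-1/6})$.

**Construction.** Cut $\sigma$ into $\ell$ consecutive blocks of size at most $2|V|/\ell$, and let $\alpha(i)$ be the index of the block of $i$. Lemma C.1, applied to $\mathcal F^+$ with constant initial labelings, gives $\alpha':W\to[\ell]$ such that
$$D_{\mathcal F^+}(\alpha,\alpha')\le Z+6\ell^2/\sqrt s.$$
Let $\sigma'$ sort $W$ by $\alpha'$, with ties broken arbitrarily.

Given $\nu'$, cut it into blocks in the same way to obtain $\beta':W\to[\ell]$. Lemma C.1, applied to $\mathcal F$ with the roles of $V$ and $W$ exchanged, gives $\beta:V\to[\ell]$ such that
$$D_{\mathcal F}\big((\alpha,\beta),(\alpha',\beta')\big)\le D.\tag{6}$$
Let $\nu$ sort $V$ by $\beta$.

**From rankings to labels.** Applying (6) to constants shows that, in each of the four labelings, any one label is carried by a fraction at most $2/\ell+D$ of the items. Let $[u,v]_V$ be the fraction of $(i,j)\in V^2$ with $(u(i)-u(j))(v(i)-v(j))<0$. For two rankings, it equals $(1-1/|V|)\,d_V$. Replacing a ranking by its labeling loses only pairs with equal labels. Hence
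$$0\le d_V(\sigma,\nu)-[\alpha,\beta]_V\le\frac1s+2\Big(\frac2\ell+D\Big)\le\frac5\ell+2D.\tag{7}$$
The same bounds hold for $d_V(\pi,\sigma)-[\pi,\alpha]_V$, for $d_V(\pi,\nu)-[\pi,\beta]_V$, and for the three analogous differences on $W$.

**Comparing the labels.** Let $\lambda$ be the law of $(i,\alpha(i),\beta(i))$ for $i$ uniform in $V$, and let $\lambda'$ be its analogue on $W$. For a symmetric kernel $K$ on $[n]\times[\ell]^2$,
$$\iint K\,d\lambda\,d\lambda-\iint K\,d\lambda'd\lambda'=2\int g\,d(\lambda-\lambda'),\qquad g=\int K(\cdot,\omega)\,\frac{\lambda+\lambda'}2(d\omega).$$
Denote the two arguments of $K$ by $(i,a,b)$ and $(j,a',b')$.

For $K=\mathbb 1\{(a-a')(b-b')<0\}$, each $g(\cdot,a,b)$ is a constant in $[0,1]$. Then (6) gives $|[\alpha,\beta]_V-[\alpha',\beta']_W|\le2D$.

For $K=\mathbb 1\{(a-a')(\pi(i)-\pi(j))<0\}$, call $g_\pi$ the resulting function. Each $g_\pi(\cdot,a,b)$ is an average of indicators of initial or final segments of $\pi$, so it belongs to $\mathcal F_\pi$. For any signs $e_\pi$, we thus have $\sum_\pi\tilde p(\pi)e_\pi g_\pi(\cdot,a,b)\in\mathcal F$. Choosing for $e_\pi$ the sign of $\int g_\pi\,d(\lambda-\lambda')$ and applying (6) gives
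$$\mathbb E_{\tilde p}\big|[\Sigma,\alpha]_V-[\Sigma,\alpha']_W\big|\le2D.$$
The same argument applies to $\beta$ and $\beta'$. Together with (7) and its analogues, these three bounds prove the lemma. ∎

### C.3. Sampling the items

For $V\in\{[n],S\}$, let $p_V$ be the law of the restriction of $\Sigma$ to $V$, and let $B_V=B_{p_V,\rho_V}$. Let $W$ be the other set.

Fix $\delta\le1$. Let $\sigma$ attain $B_V(\delta)=2t$, and let $h$ be optimal in (3). Through restriction, we view $h$ as a function on $\mathfrak S_n$. Then $\mathbb E_ph=1-t$, and the constraints of (3) read
$$\mathbb E_p\big[h(\Sigma)\big(d_V(\Sigma,\sigma)-d_V(\Sigma,\nu)\big)\big]-t\,d_V(\sigma,\nu)\le0\quad\text{for all }\nu.\tag{8}$$

Take $\sigma'$ from Lemma C.2. Since $\tilde p(\rho)\ge1/2$, we have $d_W(\sigma',\rho)\ge\delta-2\Delta$. Let $q$ be the image of $hp$ under restriction to $W$, plus $t\mathbf 1_{\sigma'}$. Then $\|q-p_W\|_1\le2t$. For every ranking $\nu'$ of $W$, Lemma C.2, inequality (8) and $p\le2\tilde p$ give
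$$L_q(\sigma')-L_q(\nu')\le2\Delta+2\Delta+\Delta=5\Delta.$$

Apply Lemma A.1 with $\gamma=\sqrt\Delta$ and $x=5\sqrt\Delta$, and then (5). We obtain $\sigma''$ within distance $\sqrt\Delta$ of $\sigma'$ such that $c_q(\sigma'')\le10\sqrt\Delta$. By the triangle inequality for $\|\cdot\|_1$, $c_{p_W}(\sigma'')\le2t+10\sqrt\Delta$. Therefore
$$B_W\big(\delta-2\Delta-\sqrt\Delta\big)\le B_V(\delta)+10\sqrt\Delta.$$
This holds in both directions and for all $\delta$. So $\Lambda(B_{[n]},B_S)\le10\sqrt\Delta$, the case $\Delta>1$ being trivial. By Jensen's inequality, the expectation is $O(s^{-1/12})$.

### C.4. Sampling the rankings

Fix $S$. On the rankings of $S$, let $\mathcal H$ be the aco of the constant $1$ and the functions $\pi\mapsto\mathbb 1\{\pi(i)<\pi(j)\}$. It contains every $\phi_{\sigma,\nu}$. By (R1)–(R3),
$$Z'=\max_{g\in\mathcal H}\big|\mathbb E_{\hat p}\,g_+-\mathbb E_{p_S}\,g_+\big|\qquad\text{satisfies}\qquad\mathbb EZ'\le4\sqrt{\frac{2\log(2s^2)}{m}}.$$

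Let $(P,P')$ be $(p_S,\hat p)$ or $(\hat p,p_S)$. Fix $\sigma$, and let $h$ be optimal in (3) for $P$. By the minimax theorem,
$$\min_{0\le h'\le1}\ \max_{g\in\mathcal H}\big\{\mathbb E_P[hg]-\mathbb E_{P'}[h'g]\big\}=\max_{g\in\mathcal H}\big\{\mathbb E_P[hg]-\mathbb E_{P'}\,g_+\big\}\le Z'.$$
Taking $g=1$ and $g=-\phi_{\sigma,\nu}$, a minimizer $h'$ satisfies $\mathbb E_{P'}h'\ge\mathbb E_Ph-Z'$ and $\mathbb E_{P'}[h'\phi_{\sigma,\nu}]\le\frac12+Z'$. So $h'/(1+2Z')$ is feasible for $P'$, with mean at least $\mathbb E_Ph-3Z'$.

It follows that $|c_{\hat p}(\sigma)-c_{p_S}(\sigma)|\le6Z'$ for all $\sigma$, and hence $\Lambda(\hat B,B_S)\le6Z'$. Theorem 4.2 follows from Appendix C.3 and the triangle inequality for $\Lambda$. ∎

## D. Proof: Hardness (Proposition 4.3)

Given the empirical distribution $u$ of $M$ rankings and a ranking $\sigma$, deciding whether $\sigma\in\mathrm{Med}(u)$ is coNP-complete (Fitzsimmons & Hemaspaandra, 2021, Theorem 5).

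Let $p=\frac23\mathbf 1_{\bar\sigma}+\frac13u$. Its unique median is $\bar\sigma$, so $\varepsilon^\star(1)=c_p(\sigma)$. Note that $\phi_{\sigma,\nu}(\bar\sigma)=1$ for all $\nu\ne\sigma$.

- If $\sigma\in\mathrm{Med}(u)$, then $hp=\frac13\mathbf 1_{\bar\sigma}+\frac13u$ is feasible in (3), so $\varepsilon^\star(1)\le2/3$.
- Otherwise $\theta_u(\sigma)\ge1/(MN)$, and $\varepsilon^\star(1)\ge\theta_p(\sigma)=\frac23+\frac13\theta_u(\sigma)\ge\frac23+\frac1{3MN}$.

This proves the first statement. For the second, let $\eta=1/(7MN)$. The function $\varepsilon^\star$ is constant on $(1-1/N,1]$. So any $f$ with $\Lambda(f,\varepsilon^\star)<\eta$ satisfies $|f(1-\eta)-\varepsilon^\star(1)|\le\eta$, which separates the two cases. ∎
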